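# Random Worlds and Iterated Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Grove, Halpern, and Koller showed that many random-worlds degrees of belief for unary knowledge bases can be obtained from one entropy maximization, with no limit over tolerances. Their theorem does not cover an individual in a vanishingly rare class. We ask whether any finite use of maximum entropy can fill this gap. We allow a sequence of maximizations over semi-algebraic sets of any dimension, each depending on the earlier answers, and we charge nothing for algebraic operations.

For fixed procedures that receive the numbers in the knowledge base as inputs, we prove three unconditional lower bounds. For every $r$, some family of unary knowledge bases needs exactly $r$ maximizations for its exact degree of belief. For one family with linear constraints, no finite number suffices. For one family with polynomial constraints and a disjunction, no finite number can even distinguish degree of belief 0 from 1.

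Assuming Schanuel's conjecture, we also determine which closed-form numbers finitely many maximizations can produce from the rationals. They are exactly those generated by real algebraic operations and $x^y$. This excludes $e$, $\pi$, and $\ln 2$, although five propositional defaults with a common tolerance yield the degree of belief $\ln 2$.

## 1. Introduction

Suppose a doctor knows that hepatitis always causes jaundice, and that about 80% of jaundiced patients have hepatitis. How strongly should she believe that a patient she has not yet seen is jaundiced? The *random-worlds method* answers by counting. It takes the fraction of the models of her knowledge in which the patient is jaundiced, lets the domain grow, and then lets the tolerance implicit in "about" shrink to zero.

Grove, Halpern, and Koller (1994), henceforth GHK, extended work of Paris and Vencovská (1989) to show that both limits can often be replaced by one finite computation. One sets the tolerances to zero, maximizes entropy subject to the resulting polynomial constraints, and reads off a conditional probability. Here the answer is $5/(5+2^{1.6})\approx0.62$.

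This recipe breaks down when the patient belongs to a class whose proportion is approximately zero, as is usual in default reasoning. GHK (Example 4.17) observe that their particular maximum-entropy point then carries too little information, and they ask whether another technique could handle the case. An obvious candidate is more maximum entropy. One might use different constraints, perhaps over a larger vocabulary, or maximize once for the population and again inside the rare class. Their example does not rule out such repairs.

We show that no repair of this kind is complete. A *scheme* is a fixed finite sequence of entropy maximizations whose constraints depend semi-algebraically on the numbers in the knowledge base and on earlier answers. GHK's procedure is a scheme with one step. Our results on schemes are unconditional:

- A chain of $r$ increasingly rare classes can require exactly $r$ steps (Theorem 4.1).
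- Five defaults and one statistic $\theta$, all with the same tolerance, give a degree of belief equal to the binary entropy of $\theta$. No scheme computes it exactly (Theorem 4.2).
- For a two-parameter family with polynomial constraints and a disjunction, no scheme distinguishes degree of belief 0 from degree of belief 1 (Theorem 4.3).

One could still hope to tailor a computation to each individual knowledge base. This leads to a question like that of ruler-and-compass construction: which numbers can maximum entropy produce from the rationals? Assuming Schanuel's conjecture, we answer it for all closed-form numbers (Theorem 3.2). Under the same assumption, the first two lower bounds have versions for single knowledge bases.

The closest earlier limitations are GHK's example and the undecidability results for non-unary languages (Grove, Halpern, & Koller, 1996). For defaults, Goldszmidt, Morris, and Pearl (1993) analyze the limit directly for restricted rule sets, and Eiter and Lukasiewicz (2000) classify the complexity of the resulting procedures. Weydert (1995) maximizes entropy over fields with infinitesimals, which our model does not allow. Boche, Schaefer, and Poor (2022) prove that certain entropies are transcendental. That is not enough here, since maximum-entropy points can be transcendental too. Lin (1983) and Chow (1999) use Schanuel's conjecture to show that certain implicitly defined numbers have no closed form, while we ask which closed forms have an implicit definition of a given kind. We know of no earlier lower bound on the number of entropy maximizations.

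Several of our tools are borrowed. We use transcendence theorems of Ax (1971) and Kirby (2010), and count dimensions in the manner of Zilber (2005). The link between formal entropies and differentials goes back to Cathelineau (1988), and the positive form built from a derivation to Daróczy and Maksa (1979).

Section 2 defines the model, Section 3 describes the numbers it can produce, and Section 4 gives the lower bounds. The proofs are in the appendices.

## 2. Technical preliminaries

### 2.1 Degrees of belief

We use GHK's language and suppress the variable $x$ in proportions. Thus $\|\varphi\mid\psi\|$ is the proportion of individuals satisfying $\psi$ that satisfy $\varphi$. Polynomials in proportions, with rational coefficients, are compared by $\approx_i$ and $\preceq_i$, which allow an error $\tau_i>0$. Denominators are multiplied out after the tolerance is inserted.

Let $\Pr_N^{\vec\tau}(\varphi\mid KB)$ be the fraction of models of $KB$ on $\{1,\dots,N\}$ that satisfy $\varphi$. The *degree of belief* $\Pr_\infty(\varphi\mid KB)$ is the common limit, as $\vec\tau\to\vec0$, of the lim inf and lim sup over $N$.

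Our unary knowledge bases have the form $\psi(c)\wedge KB'$, where $KB'$ does not mention $c$. The queries have the form $\varphi(c)$, and both $\varphi$ and $\psi$ are Boolean combinations of predicates. An *atom* is a conjunction that decides every predicate. A distribution $u$ on atoms is a *solution* if it obeys $KB'$ with the given tolerances and $u(\psi)>0$. The closure of the set of solutions is $S^{\vec\tau}[KB]$.

We write $\Delta^n$ for the probability simplex, $H(u)=-\sum_j u_j\ln u_j$ for entropy, and $h(a)=H(a,1-a)$.

**Theorem 2.1:** (GHK, Theorem 4.9) *For all sufficiently small $\vec\tau$, if $v(\psi)>0$ at every maximum-entropy point $v$ of $S^{\vec\tau}[KB]$, then the lim inf and lim sup of $\Pr_N^{\vec\tau}(\varphi(c)\mid KB)$ lie between the infimum and supremum of $v(\varphi\mid\psi)$ over those points.*

This theorem presupposes that $KB$ has models of every large size. Each of our examples has a solution satisfying the required comparisons with slack, so rounding provides such models.

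### 2.2 Computing with maximum entropy

A set is *semi-algebraic over* a field $k\subseteq\mathbb R$ if it is definable in $(\mathbb R,+,\times,<)$ with parameters from $k$. We write $k\langle v\rangle$ for the real closure of $k(v)$, and $\operatorname{td}$ for transcendence degree.

**Definition 2.2:** A *step* replaces a real closed field $k\subseteq\mathbb R$ by $k\langle v\rangle$, where $v$ maximizes $H$ on some set $S\subseteq\Delta^n$ that is semi-algebraic over $k$. A number is *constructible in $r$ steps* if it lies in a field obtained from the real algebraic numbers by $r$ steps. It is *constructible* if this holds for some $r$. ∎

Sequences of steps can be concatenated, so the constructible numbers form a real closed field. Independent maximizations can be merged by taking product distributions, so $r$ counts rounds of adaptivity. Every value given by GHK's Theorems 4.11 and 4.28 is constructible in one step.

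**Definition 2.3:** An *$r$-step scheme* with input $t\in(0,1)^m$ consists of semi-algebraic families of nonempty closed sets
$$S_i(t,v^1,\dots,v^{i-1})\subseteq\Delta^{n_i}\qquad(1\le i\le r)$$
and a semi-algebraic function $f$. Arbitrary real coefficients are allowed. A *run* chooses each $v^i$ in turn as a maximum-entropy point of $S_i$, and outputs $f(t,v^1,\dots,v^r)$. ∎

Since the families are semi-algebraic, a scheme can branch on sign tests and solve polynomial systems between maximizations.

**Example 2.4:** Fix a distribution $p$. On the segment $\{(wp,1-w):0\le w\le1\}$, the entropy is $h(w)+wH(p)$. It is greatest when $w/(1-w)=e^{H(p)}$, so one step with linear constraints produces $e^{H(p)}$. For $p=(a,1-a)$, the optimal $w$ is
$$g(a)=\frac1{1+e^{-h(a)}}.$$
The doctor's degree of belief in the introduction is $g(4/5)$. ∎

## 3. Constructible numbers

*Schanuel's conjecture* states that $\operatorname{td}\mathbb Q(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})\ge n$ whenever $z_1,\dots,z_n\in\mathbb C$ are linearly independent over $\mathbb Q$. A proof by OpenAI has recently been reported (see arXiv:2612.19070, Section 3.1). We have not checked it, and we state the conjecture as a hypothesis wherever we use it.

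**Theorem 3.1:** *Assume Schanuel's conjecture. Then $e$, $\pi$, $\ln2$, and $\log_32$ are not constructible.*

The reason is a count. A step that raises the transcendence degree by $d$ also supplies $d$ linear relations among logarithms, namely its first-order conditions. They are independent because Fisher information is positive definite. Schanuel's conjecture leaves room for no other relation. Each of the four numbers would force one more algebraic dependence than this count allows.

The same idea gives an exact classification. A number is *elementary* if it lies in the least algebraically closed subfield of $\mathbb C$ that is closed under $\exp$ and all logarithms. This covers the usual closed forms, including trigonometric ones. Let $\mathbb P$ be the least real closed subfield of $\mathbb R$ that is closed under $(x,y)\mapsto x^y$ for $x>0$.

**Theorem 3.2:** *Every element of $\mathbb P$ is constructible using only linear constraints. Assuming Schanuel's conjecture, an elementary real number is constructible if and only if it lies in $\mathbb P$.*

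Thus, under the conjecture, nonlinear constraints add no closed-form numbers to those obtainable by iterating linear ones.

**Example 3.3:** GHK (Section 5) conjecture that their restriction to unary predicates is essential, but do not say how to make this precise. Constructibility offers one formulation. Let $KB$ say that a binary relation is a permutation, and let $\varphi$ say that it has no fixed point. The degree of belief is $1/e$. Under the hypothesis of Theorem 3.1, no finite sequence of maximizations produces it. ∎

## 4. Lower bounds for degrees of belief

The parameters $\theta,\theta'$ below lie in $(0,1)$. They are rational when they occur in a knowledge base.

### 4.1 Chains of rare classes

Suppose the hospital has wards $W_1,\dots,W_r$, each far smaller than the one before. Formally, the $W_i$ are distinct atoms over predicates other than $Hep$ and $Jaun$. Let $KB^r_\theta$ consist of
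$$\forall x\,(Hep(x)\Rightarrow Jaun(x)),\qquad \|Hep\mid Jaun\wedge W_1\|\approx\theta,\qquad W_r(c),$$
and, for $1\le i<r$,
$$\|W_{i+1}\mid W_i\vee W_{i+1}\|\approx0,\qquad \|Hep\mid Jaun\wedge W_{i+1}\|\approx\|Jaun\mid W_i\|.$$
Every comparison has its own tolerance. Write $g^r$ for the $r$-fold iterate of $g$.

**Theorem 4.1:**

(a) $\Pr_\infty(Jaun(c)\mid KB^r_\theta)=g^r(\theta)$.

(b) *An $r$-step scheme computes this function. For any scheme with fewer steps, only finitely many $\theta$ have a run with output $g^r(\theta)$.*

(c) *Assuming Schanuel's conjecture, the least number of steps that constructs $g^r(4/5)$ is $r-1$.*

One step is saved in (c) because $g(4/5)$ happens to be algebraic.

### 4.2 Propositional defaults

GHK suggest that the defaults of Goldszmidt et al. (1993), which all share one tolerance, may be a comparatively benign case. For mutually exclusive $V$ and $W$, write $V\ll W$ for the default $\|W\mid V\vee W\|\approx_1 1$.

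Over four predicates, choose mutually exclusive formulas $A,A',B,B',X,Y,Z$. Let $B$ consist of two atoms $B_1,B_2$, let $Y$ consist of three atoms, and let each of the others be one atom. The knowledge base $KB^{\rm def}$ consists of $Y(c)\vee Z(c)$ and
$$B\ll A,\qquad B'\ll A',\qquad X\ll B',\qquad (X\vee Y)\ll B,\qquad (Y\vee Z)\ll X.$$
Let $KB^{\rm def}_\theta$ contain in addition $\|B_1\mid B\|\approx_1\theta$.

**Theorem 4.2:**

(a) $\Pr_\infty(Y(c)\mid KB^{\rm def})=\ln2$ *and* $\Pr_\infty(Y(c)\mid KB^{\rm def}_\theta)=h(\theta)$.

(b) *For any scheme, only finitely many $\theta$ have a run with output $h(\theta)$.*

The first two defaults make $A$ slightly larger than $A'$, by an amount that records the entropy within $B$. The other three isolate that difference and turn it into a conditional probability. Assuming Schanuel's conjecture, Theorem 3.1 shows that not even a construction designed for $KB^{\rm def}$ alone gives its answer.

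### 4.3 Beyond exact values

So far a scheme might fail by only a negligible amount. We now force an error of at least $1/2$. Take predicates $P,J,Q,R,B$, and abbreviate
$$\beta=\|P\wedge J\|-\theta\|J\|,\qquad \xi=\|J\|-\tfrac13,\qquad \zeta=\|Q\|-\tfrac14.$$
Let $M(\theta)$ be the statement
$$\|R\|+\beta^2+\Big(\xi^2+\zeta^2+(\xi-\zeta\,\|B\mid R\|)^2\Big)^2\approx_1 0.$$
The slack in this statement is spent in the direction in which entropy grows fastest. The proportion $\|B\mid R\|$ records that direction, and so tends to $h_3(\theta)=h(\theta)/\ln3$.

Let $M'$ be a copy of $M(\theta)$ over new predicates $P',J',Q',R',B'$. In the copy, condition every proportion on $R$, replace $\theta$ by $\|B\mid R\|$, and use $\approx_2$. The knowledge base $KB^*_{\theta,\theta'}$ consists of $M(\theta)$, $M'$, $R(c)\wedge R'(c)$, and
$$\big(\|B'\mid R\wedge R'\|\preceq_3\theta'\wedge\forall x\,\neg E(x)\big)\ \vee\ \big(\theta'\preceq_4\|B'\mid R\wedge R'\|\wedge\forall x\,E(x)\big).$$

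**Theorem 4.3:**

(a) *$\Pr_\infty(E(c)\mid KB^*_{\theta,\theta'})$ is 1 if $\theta'<h_3(h_3(\theta))$, and 0 if $\theta'>h_3(h_3(\theta))$.*

(b) *For every two-input scheme there is a nonempty open set of inputs, lying on one side of this curve, at each of which some run errs by at least $1/2$.*

Part (b) is harder than the exact lower bounds. A scheme's output can jump when two maxima tie or when a maximum becomes unstable, so a scheme can test some thresholds that it cannot compute. We show that neither kind of jump occurs at a generic point of this curve.

## 5. Conclusion

GHK's requirement that the individual's class have positive probability cannot be removed by a better choice of constraints, by auxiliary predicates, or by any fixed number of further maximizations. The limit over tolerances carries information that these devices do not recover.

Our bounds do not exclude numerical methods whose effort depends on the input numbers or on the desired accuracy. We leave open whether Theorem 4.3 has an analogue for conjunctions of linear constraints, and how to describe the constructible numbers that have no closed form.

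## Appendix A. Proofs for Section 3

We develop the machinery in enough generality for Section 4 as well.

**Theorem A.1:**

(a) (Ax, 1971) *Let $D$ be a derivation of a field $F$ of characteristic 0, with field of constants $F_1$. Let $y_1,\dots,y_n\in F$, $n\ge1$, be $\mathbb Q$-linearly independent modulo $F_1$. If $Dy_i=Db_i/b_i$ for nonzero $b_i\in F$, then $\operatorname{td}(F/F_1)\ge n+1$.*

(b) (Kirby, 2010) *Every finite set of reals lies in a countable real closed field $C\subset\mathbb R$, closed under $\exp$ and $\ln$, with the following property. If $y_1,\dots,y_n\in\mathbb R$, $n\ge1$, are $\mathbb Q$-linearly independent modulo $C$, then $\operatorname{td}(C(y,e^y)/C)\ge n+1$.*

In (b), $C$ is the exponential-algebraic closure of the given set. We work in one of two settings.

- In the *arithmetic setting*, $C=\{0\}$, $k_0$ is the field of real algebraic numbers, and Schanuel's conjecture is assumed.
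- In a *generic setting*, $C$ is as in (b), $\theta\in(0,1)\setminus C$, and $k_0=C\langle\theta\rangle$.

Both settings have the following property.

**(S)** If $y_1,\dots,y_n\in\mathbb R$ are $\mathbb Q$-linearly independent modulo $C$, then $\operatorname{td}(k_0(y,e^y)/k_0)\ge n$.

A *tower field* is a field obtained from $k_0$ by finitely many steps. The next two lemmas do not use (S).

**Lemma A.2:** *Let $k\subseteq\mathbb R$ be real closed, let $x\in\mathbb R^n$, and let $z$ be a transcendence basis of $k(x)/k$ chosen among the coordinates. Then $x=f(z)$ for a map $f$ that is analytic near $z$ and semi-algebraic over $k$. Its partial derivatives at $z$ are the values on $x$ of the derivations $\partial/\partial z_i$. Every set semi-algebraic over $k$ that contains $x$ contains $f(z')$ for all $z'$ near $z$.*

**Proof:** Apply the implicit function theorem to the minimal polynomials of the coordinates over $k(z)$. For the last assertion, quantifier elimination describes the preimage of the set by sign conditions on nonzero polynomials over $k$. None of these vanishes at $z$. ∎

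Sums over the coordinates of a maximum-entropy point will omit its zero coordinates. We write $\operatorname{Der}(K/k)$ for the derivations of $K$ that vanish on $k$, and $\Omega(K/k)$ for the dual space of differentials. Both have dimension $\operatorname{td}(K/k)$.

**Lemma A.3:** *Let $K=k\langle v\rangle$ be a step. Then $\sum_j(Dv_j)\ln v_j=0$ for every $D\in\operatorname{Der}(K/k)$. The form $I(D,D')=\sum_j(Dv_j)(D'v_j)/v_j$ is positive definite.*

**Proof:** Apply Lemma A.2 to $v$. The map $f$ stays in the feasible set near $z$, and zero coordinates stay zero. So $H\circ f$ is stationary at $z$. Since $\sum_jDv_j=0$, this gives the identity for each $\partial/\partial z_i$, and hence for every $D$. If $I(D,D)=0$, then $D$ vanishes on $k(v)$, and so on $K$. ∎

Let $K\supseteq k_0$ be a real closed subfield of $\mathbb R$ of finite transcendence degree over $k_0$, and let $K^+$ be its positive elements. Define
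$$\Lambda(K)=(\ln K^+)/C,\qquad \mathcal T(K)=K\otimes_{\mathbb Q}\Lambda(K).$$
Write $[b]$ for the class of $\ln b$. An element $\sum a_i[b_i]$ of $\mathcal T(K)$ is a *relation* if its *value* $\sum a_i\ln b_i$ lies in $K$. The value is well defined modulo $K$, and exactly in the arithmetic setting. The relations form a $K$-space $\mathcal R(K)$. We set
$$\omega\Big(\sum a_i[b_i]\Big)=\sum a_i\frac{db_i}{b_i}\in\Omega(K/k_0),\qquad D\Big(\sum a_i[b_i]\Big)=\sum(Da_i)[b_i].$$
By Lemma A.3, a step $K=k\langle v\rangle$ supplies the relations $\rho(D)=\sum_j(Dv_j)[v_j]$ for $D\in\operatorname{Der}(K/k)$.

**Lemma A.4:** *Let $d=\operatorname{td}(K/k_0)$. Then $\dim\mathcal R(K)\le d$. If equality holds, any elements of $\ln K^+$ that are $K$-linearly independent modulo $K$ are algebraically independent over $K$.*

**Proof:** Take $m$ independent relations. Choose $\mathbb Q$-independent $[b_1],\dots,[b_n]$ whose span contains every class occurring in them, together with any other prescribed finite set of classes. Let $l$ be the dimension of the $K$-span of the $\ln b_i$ modulo $K$. By (S),
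$$n-d\le\operatorname{td}(K(\ln b)/K)\le l\le n-m.$$
Thus $m\le d$. If $m=d$, the transcendence degree equals $l$, so every basis of that span modulo $K$ is algebraically independent. ∎

**Lemma A.5:**

(a) *If $K$ is obtained from $k\supseteq k_0$ by finitely many steps, the differentials $\omega\rho(D)$ from those steps span $\Omega(K/k)$.*

(b) *If $K$ is a tower field, then $\omega:\mathcal R(K)\to\Omega(K/k_0)$ is bijective. In the arithmetic setting, every relation of $K$ has value 0.*

(c) *Let $k$ be a tower field and $K=k\langle v\rangle$ a step. Modulo $K\mathcal R(k)$, every relation of $K$ equals some $\rho(D)$. If $q\equiv\rho(D)$ and $q'\equiv\rho(D')$, then $Dq'-D'q$ is a relation.*

**Proof:** For one step, $\omega\rho(D)$ acts on $\operatorname{Der}(K/k)$ as $I(D,\cdot)$. So (a) follows from definiteness. For several steps, use induction: if $k\subseteq K'\subseteq K$, the kernel of $\Omega(K/k)\to\Omega(K/K')$ is spanned by the differentials of $K'$.

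Part (a) and Lemma A.4 show that $\omega$ is bijective for a tower field, and that the $\rho(D)$ from its steps span $\mathcal R(K)$. This proves (b) and the first assertion of (c). Finally,
$$D\rho(D')-D'\rho(D)=\rho(DD'-D'D),$$
and derivations that vanish on $k$ preserve $K\mathcal R(k)$. ∎

**Proof of Theorem 3.1:** Let $K$ be a tower field in the arithmetic setting. If $\ln2\in K$, then $[2]$ is a nonzero relation killed by $\omega$. If $a=\log_32\in K$, the same is true of $[2]-a[3]$. If $e\in K$, then $[e]$ is a relation of value 1. Each case contradicts Lemma A.5(b).

For $\pi$, choose $b_1,\dots,b_n$ as in Lemma A.4 for a basis of $\mathcal R(K)$. Then $\operatorname{td}K(\ln b)=n$. Schanuel's conjecture for $\ln b_1,\dots,\ln b_n,i\pi$ gives $\operatorname{td}K(\ln b,\pi)\ge n+1$. ∎

**Proof of Theorem 3.2:** *Constructing powers.* Let $K$ be obtained from the real algebraic numbers by finitely many steps. Let $\mathcal H\subseteq\mathbb R$ be the $K$-span of the numbers $h(a)$ with $a\in K\cap(0,1)$. We show that $\ln K^+\subseteq\mathcal H$, by induction on the number of steps.

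Define $\partial:K\to\mathbb R/\mathcal H$ by $\partial a=a\ln|a|$. This map is odd and satisfies the Leibniz rule. It is additive because, for $a,b>0$,
$$(a+b)\ln(a+b)-a\ln a-b\ln b=(a+b)\,h\big(a/(a+b)\big).$$
So $D=\lambda\circ\partial$ is a derivation of $K$ for every $K$-linear map $\lambda:\mathbb R/\mathcal H\to K$.

If $K$ is algebraic, then $D=0$. If $K=k\langle v\rangle$, then $D$ vanishes on $k$ by induction. Applying $\lambda$ to the identity of Lemma A.3 gives $I(D,D)=0$, so again $D=0$. Since $\lambda$ was arbitrary, $\partial=0$, as required.

For $x\in K^+$ and $y\in K$, we can therefore write $y\ln x$ as a sum of terms $\pm b\,h(a)$ with $a,b\in K\cap(0,1)$. Since
$$b\,h(a)=H\big(ba,\,b(1-a),\,1-b\big)-h(b),$$
Example 2.4 constructs $x^y$ by linear steps. This proves the first assertion. Every element of $\mathbb P$ is clearly elementary.

*Balanced spaces.* From now on we use the arithmetic setting. For a finite-dimensional $\mathbb Q$-space $Z\subset\mathbb C$, let $F(Z)$ be the algebraic closure of $\mathbb Q(Z,e^Z)$. Call $Z$ *balanced* if $\operatorname{td}F(Z)=\dim Z$.

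Suppose $Z$ and $Z'$ are balanced, and put $G=F(Z)\cap F(Z')$. Then
$$\dim(Z+Z')\le\operatorname{td}F(Z+Z')\le\dim Z+\dim Z'-\operatorname{td}G.$$
Hence $\operatorname{td}G\le\dim(Z\cap Z')\le\operatorname{td}F(Z\cap Z')\le\operatorname{td}G$. So $Z\cap Z'$ is balanced, and
$$F(Z)\cap F(Z')=F(Z\cap Z').\tag{1}$$

*Claim.* Let $K$ be a tower field, let $Y\subseteq\ln K^+$ be balanced, and let $P$ be the real closure of $\mathbb Q(e^Y)$. Then $K\cap F(Y)=P$, and every element of $(\ln K^+)\cap F(Y)$ is a $P$-linear combination of elements of $Y$.

To prove this, note that $\omega$ embeds the relations lying in $K\otimes Y$ into a space of dimension $\operatorname{td}P$. So at least $\dim Y-\operatorname{td}P$ elements $y_j$ of $Y$ are $K$-linearly independent modulo $K$. By Lemma A.4 they are algebraically independent over $K$. Since $Y$ is balanced, they form a transcendence basis of $F(Y)/P$.

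Now suppose that $w=a_0+\sum a_jy_j$ lies in $F(Y)$, with coefficients in $K$. Some nonzero polynomial $\Gamma$ over $P$ satisfies $\Gamma(y,w)=0$. By algebraic independence, $\Gamma(T,a_0+\sum a_jT_j)$ vanishes identically. Thus $a_0+\sum a_jt_j\in P$ for all rational vectors $t$ outside a hypersurface, and so all the coefficients lie in $P$.

Taking $w\in K$ proves the first part of the claim. If $w\in(\ln K^+)\cap F(Y)$, Lemma A.4 shows that $w$ has the above form, and Lemma A.5(b) gives $a_0=0$. This proves the second part.

*Conclusion.* Let $p>0$ be elementary and lie in a tower field $K$. There are spaces $0=Z_0\subset\dots\subset Z_m$ with $p\in F(Z_m)$, where $Z_i=Z_{i-1}\oplus\mathbb Qz_i$ and either $z_i$ or $e^{z_i}$ lies in $F(Z_{i-1})$. By Schanuel's conjecture, each $Z_i$ is balanced.

The proof of Lemma A.4 gives a balanced space $Z\subseteq\ln K^+$ containing $\ln p$. Put $Y_i=Z\cap Z_i$, and let $P_i$ be the real closure of $\mathbb Q(e^{Y_i})$. By (1) and the claim, $p\in P_m$.

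If $Y_i\ne Y_{i-1}$, then $Y_i=Y_{i-1}\oplus\mathbb Qy$ for some $y\in z_i+Z_{i-1}$. By (1), either $e^y$ or $y$ lies in $F(Y_{i-1})$. In the first case, the claim gives $e^y\in P_{i-1}$. In the second, it shows that $e^y$ is a product of powers with bases and exponents in $P_{i-1}$. By induction, $P_m\subseteq\mathbb P$. ∎

## Appendix B. Proofs for Sections 4.1 and 4.2

We use Wilkie's (1996) theorem that every subset of $\mathbb R$ definable with parameters in $\mathbb R_{\exp}=(\mathbb R,+,\times,<,\exp)$ is a finite union of points and intervals.

**Lemma B.1:** *Let $p:(0,1)\to\mathbb R$ be definable in $\mathbb R_{\exp}$. Suppose that in every generic setting, $p(\theta)$ lies in no tower field with $r$ steps. Then an $r$-step scheme has a run with output $p(\theta)$ for only finitely many $\theta$.*

**Proof:** The set of such $\theta$ is definable, so if it is infinite it contains an interval. Choose $C$ containing the scheme's coefficients, and choose $\theta\notin C$ in the interval. The run places $p(\theta)$ in a tower field with $r$ steps. ∎

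For $0<a<1$, put $\langle a\rangle=a[a]+(1-a)[1-a]$. This has value $-h(a)$, and
$$\omega\langle a\rangle=0,\qquad D\langle a\rangle=(Da)\,[a/(1-a)].$$
If $a$ lies outside a real closed field $k$, then $\ln a$ and $\ln(1-a)$ are $\mathbb Q$-linearly independent modulo $\ln k^+$. In a generic setting, it follows that $\langle a\rangle\ne0$ whenever $a\notin C$. Any field containing $a$ and $g(a)$ has the relation
$$q(a)=\big[g(a)/(1-g(a))\big]+\langle a\rangle.$$

**Lemma B.2:** *Let $k$ be a tower field, in either setting, and let $0<a<1$.*

(a) *If $g(a)\in k$ and $a$ lies in some tower field, then $a\in k$.*

(b) *If $a\in k$ and $g(a)\notin k$, then no single step from $k$ produces $g(g(a))$.*

**Proof:** (a) Take a tower field $K\supseteq k$ containing $a$, and put $x=g(a)/(1-g(a))$. We have $\omega q(a)=dx/x$, and some relation of $k$ has the same image. Since $\omega$ is injective on $\mathcal R(K)$, we get $q(a)\in\mathcal T(k)$. Hence $\langle a\rangle\in\mathcal T(k)$. This is impossible if $a\notin k$, because $[a]$ and $[1-a]$ are then independent modulo $\Lambda(k)$.

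(b) Put $s=g(a)$ and $x=s/(1-s)$. Suppose that $g(s)$ lies in a step $K=k\langle v\rangle$. By (a), $s\in K$. By Lemma A.5(c), write $q(a)\equiv\rho(D)$ and $q(s)\equiv\rho(D')$.

The image of $\omega q(a)$ in $\Omega(K/k)$ is $dx/x\ne0$. So $D\ne0$ and $Dx/x=I(D,D)>0$. In particular, $Ds\neq0$.

The coefficients of $q(a)$ lie in $k$, so $D'q(a)=0$. On the other hand, $Dq(s)=(Ds)[x]$. By Lemma A.5(c), $[x]$ is a relation. Then so is $\langle a\rangle=q(a)-[x]$, and injectivity of $\omega$ gives $\langle a\rangle=0$.

In the arithmetic setting, this contradicts $h(a)>0$. In a generic setting it gives $a\in C$, and so $g(a)\in C\subseteq k$, again a contradiction. ∎

**Proof of Theorem 4.1:** (a) Let $\tau<1/2$ be the largest tolerance, let $u$ be a maximum-entropy point, and put $m_i=u(W_i)$. Then $m_{i+1}\le2\tau m_i$.

We first show that every $m_i$ is positive. Otherwise, let $j$ be least with $m_j=0$, so that $m_j,\dots,m_r$ all vanish. Choose a distribution $u'$ on these wards that has positive, sufficiently fast decreasing masses, obeys the universal statement, and makes their statistics on $Hep$ exact. For small $\epsilon>0$, the mixture $(1-\epsilon)u+\epsilon u'$ is a solution. Its entropy is at least $(1-\epsilon)H(u)+h(\epsilon)>H(u)$, a contradiction.

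Put $w_0=\theta$, $w_i=u(Jaun\mid W_i)$, and $a_i=u(Hep\mid Jaun\wedge W_i)$. If $w_i=0$, take $a_i=w_{i-1}$. Then $|a_i-w_{i-1}|\le\tau$. These parameters contribute
$$\sum_i m_i\big(h(w_i)+w_ih(a_i)\big)$$
to the entropy.

Replace $w_i$ by $g(a_i)$, and if $i<r$ also replace $a_{i+1}$ by $g(a_i)$. The result is a solution. Since $h''\le-4$, the first change gains at least $2m_i(w_i-g(a_i))^2$. The second loses at most $2\tau m_i$. Therefore $|w_i-g(a_i)|\le\sqrt\tau$. By continuity $w_r\to g^r(\theta)$, and Theorem 2.1 applies.

(b), (c) Example 2.4 gives the upper bounds. By Lemma B.2, the indices $i$ with $g^i(\theta)$ in a tower field form an initial segment, and a step lengthens this segment by at most one. It remains to find the segment for $k_0$.

In a generic setting, $g(\theta)\notin k_0$. Otherwise $q(\theta)\in\mathcal R(k_0)=0$, so $\langle\theta\rangle$ would have rational coordinates in any basis of $\Lambda(k_0)$. But $[\theta]$ and $[1-\theta]$ are independent, and $\theta$ is irrational. Lemma B.1 now gives (b).

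For (c), $s=g(4/5)=5/(5+2^{8/5})$ is an irrational algebraic number. By the Gelfond–Schneider theorem,
$$e^{h(s)}=(1-s)^{-1}\big(s/(1-s)\big)^{-s}$$
is transcendental. So $g^2(4/5)\notin k_0$. ∎

**Proof of Theorem 4.2:** (a) Put $\delta=\tau_1/(1-\tau_1)$ and $L=\ln(1/\delta)$. A default $V\ll W$ says that $u(V)\le\delta u(W)$. All the constraints are homogeneous and linear, so they define a convex cone of mass vectors $m$. On this cone we maximize
$$G(m)=\sum_j(m_j-m_j\ln m_j).$$
Since $\max_{s>0}G(su)=e^{H(u)}$, normalizing the maximizer gives the unique maximum-entropy point.

The six unused atoms have mass 1. Optimizing within $Y$ and $B$ lets us treat each as one coordinate, at the price of adding $m(Y)\ln3+m(B)\eta$ to $G$. Here $\eta=\ln2$ for $KB^{\rm def}$. For $KB^{\rm def}_\theta$, $\eta$ is the maximum of $h$ within distance $\tau_1$ of $\theta$.

By concavity, it suffices to find masses that make all five defaults tight, and multipliers $\lambda_i\ge0$, such that
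$$\begin{aligned}
\ln m(A)&=\delta\lambda_1, &\ln m(A')&=\delta\lambda_2,\\
\ln m(B)&=\eta-\lambda_1+\delta\lambda_4,\qquad &\ln m(B')&=-\lambda_2+\delta\lambda_3,\\
\ln m(X)&=-\lambda_3-\lambda_4+\delta\lambda_5, &\ln m(Y)&=\ln3-\lambda_4-\lambda_5,\\
\ln m(Z)&=-\lambda_5.
\end{aligned}$$
The defaults are tight if the masses of $A,A',B,B',X,Y,Z$ are
$$e^{\ell}\,\big(1+\delta y,\ 1,\ \delta(1+\delta y),\ \delta,\ \delta^2,\ \delta^3y,\ \delta^3(1-y)\big).$$
Let $y$ range over a compact subinterval of $(0,3/4)$ with $\lim\eta$ in its interior. This is possible because $\ln2<3/4$. The last four equations give
$$\begin{aligned}
\lambda_5&=3L-\ell-\ln(1-y), &\lambda_4&=\ln\big(3(1-y)/y\big),\\
\lambda_3&=2L-\ell-\lambda_4+\delta\lambda_5,\qquad &\lambda_2&=L-\ell+\delta\lambda_3.
\end{aligned}$$
The equation for $A'$ is $\ell=\delta\lambda_2$. It is linear in $\ell$, and its solution is continuous in $y$ and of size $O(\delta L)$. The equation for $A$ gives $\lambda_1=\lambda_2+\delta^{-1}\ln(1+\delta y)$. All five multipliers are positive for small $\delta$.

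The remaining equation, for $B$, becomes
$$(1+\delta^{-1})\ln(1+\delta y)-\eta-\delta(\lambda_4-\lambda_3)=0.$$
Its left side is $y-\eta+O(\delta L)$, uniformly in $y$. So it has a root $y=\eta+O(\delta L)$. Since $y$ is the conditional probability of $Y$ given $Y\vee Z$, Theorem 2.1 proves (a).

(b) If $h(\theta)$ lay in a tower field of a generic setting, then $\langle\theta\rangle$ would be a nonzero relation killed by $\omega$. Apply Lemmas A.5(b) and B.1. ∎

## Appendix C. Proofs for Section 4.3

Put
$$\Psi(\beta,\xi,\zeta,s)=\beta^2+\big(\xi^2+\zeta^2+(\xi-s\zeta)^2\big)^2.$$
Call $u$ a *weak solution* of $M(\theta)$, with tolerance $\tau$, if some $s\in[0,1]$ satisfies $u(B\wedge R)=s\,u(R)$ and $u(R)+\Psi\le\tau$. This is a closed condition on $(u,\theta)$.

**Lemma C.1:** *Allow further predicates. Require solutions to satisfy $M(\theta)$, $u(R)>0$, and possibly an extra condition on the distribution of $B$ and the further predicates given $R$. Assume that this condition can be met for every value of $u(B\mid R)$. Let $H^*$ be the supremum of the entropies of solutions.*

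*For small $\tau$, every weak solution with $H(u)\ge H^*$ has $u(R)>0$ and $u(B\mid R)=h_3(\theta)+o(1)$. This holds uniformly in the extra condition, and for $\theta$ in a compact subset of $(0,1)$.*

**Proof:** Let $\kappa$ be $\ln2$ times the number of predicates other than $P,J,Q,R$. Put
$$\Phi(\beta,\xi,\zeta)=h(\tfrac13+\xi)+(\tfrac13+\xi)\,h\Big(\theta+\frac{\beta}{1/3+\xi}\Big)+(\tfrac23-\xi)\ln2+h(\tfrac14+\zeta)+\kappa.$$
Subadditivity gives $H(u)\le\Phi+h(u(R))$. The function $\Phi$ is smooth near 0. Its gradient there with respect to $(\xi,\zeta)$ is $\nu=(h(\theta),\ln3)$.

Suppose $\Psi(\beta,\xi,\zeta,s)\le\tau$. We build a solution in which $(P,J)$, $Q$, and the remaining predicates form three independent groups. Scale $(\beta,\xi,\zeta)$ by $1-\epsilon/\tau$, and make $P$ uniform outside $J$. Give $R$ mass $\epsilon$. Inside $R$, meet the extra condition with $u(B\mid R)=s$. Outside $R$, make $B$ and the further predicates uniform.

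For fixed $\tau$, this solution has entropy at least $\Phi(\beta,\xi,\zeta)+h(\epsilon)-O(\epsilon)$. Hence
$$H^*>\Phi(\beta,\xi,\zeta)\quad\text{whenever }\Psi(\beta,\xi,\zeta,s)\le\tau.\tag{2}$$
It follows that a weak solution with $H(u)\ge H^*$ has $u(R)>0$.

Apply (2) with $\beta=0$, $(\xi,\zeta)=\tau^{1/4}\nu/|\nu|$, and $s=h_3(\theta)$. This gives
$$H^*\ge\Phi(0)+\tau^{1/4}|\nu|-O(\sqrt\tau).$$
Every weak solution has $|\beta|\le\sqrt\tau$, $\xi^2+\zeta^2\le\sqrt\tau$, and $u(R)\le\tau$. Therefore
$$H(u)\le\Phi(0)+\nu\cdot(\xi,\zeta)+O(\sqrt\tau).$$
So $H(u)\ge H^*$ forces $\tau^{-1/4}(\xi,\zeta)\to\nu/|\nu|$. The bound $\Psi\le\tau$ then gives $\xi-s\zeta=o(\tau^{1/4})$, and so $s\to h_3(\theta)$. ∎

**Proof of Theorem 4.3(a):** First omit $E$ and the disjunction. By Lemma C.1, every maximum-entropy point $u$ has $u(R)>0$, and $s=u(B\mid R)\to h_3(\theta)$.

Let $u'$ be the distribution of the primed predicates given $R$. It is a weak solution of $M(s)$ with tolerance $\tau_2$. The conditional entropy of the primed predicates given the unprimed ones is at most
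$$u(R)H(u')+u(\neg R)\cdot5\ln2.$$
This bound can be attained with any solution of $M(s)$ in place of $u'$, without changing the unprimed distribution. So $H(u')$ is at least the entropy of every such solution. A second application of Lemma C.1 gives $u(R\wedge R')>0$ and $u(B'\mid R\wedge R')\to h_3(h_3(\theta))$.

Now restore the disjunction. It makes $E$ constant, and every solution extends to satisfy it with no change in entropy. So the new maximum-entropy points project to the old ones. For small tolerances, they satisfy only the disjunct determined by the sign of $h_3(h_3(\theta))-\theta'$. Theorem 2.1 completes the proof. ∎

For part (b), fix a scheme and a generic setting in which $C$ contains its coefficients. Put
$$s=h_3(\theta),\qquad\theta'=h_3(s),\qquad t^0=(\theta,\theta'),\qquad k_1=k_0\langle\theta'\rangle.$$
In the next two lemmas, $K$ is any field obtained from $k_1$ by finitely many steps.

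**Lemma C.2:** *If $b_1,\dots,b_n\in K^+$, $n\ge0$, have $\mathbb Q$-independent classes $[b_i]$, then $\operatorname{td}(k_0(\theta',b,\ln b)/k_0)\ge n+1$.*

**Proof:** Suppose not. By (S), $F=k_0(b,\ln b)$ has transcendence degree exactly $n$ over $k_0$, and $\theta'$ is algebraic over $F$. Add $\theta$ and then $1-\theta$ to the $b_i$, whenever their classes are independent of those present. Both properties persist, with $n$ increased accordingly. Now $s$ and $h(s)=\theta'\ln3$ are algebraic over $F$.

Adjoining $\ln s$ and $\ln(1-s)$ therefore raises the transcendence degree by at most one. By (S), these two numbers and the $\ln b_i$ are $\mathbb Q$-linearly dependent modulo $C$. So $s^i(1-s)^j\in K$ for some integers $(i,j)\ne(0,0)$, and hence $s\in K$.

Thus $\langle\theta\rangle$ and $\langle s\rangle$ are relations of $K$ killed by $\omega$. We have $s\notin k_0$, since otherwise $\langle\theta\rangle$ would be a nonzero relation of $k_0$. So the two relations are linearly independent. By Lemma A.5(a),
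$$\dim\mathcal R(K)\ge2+\operatorname{td}(K/k_1)\ge\operatorname{td}(K/k_0)+1.$$
This contradicts Lemma A.4. ∎

The next lemma says that algebraic conditions on $K$ and its logarithms cannot detect that $t^0$ lies on the curve.

**Lemma C.3:** *Let $x$ be a finite tuple from $K^+$ beginning with $\theta,\theta'$. There is an analytic map $t\mapsto x(t)$, defined near $t^0$ in $\mathbb R^2$, such that $x(t^0)=x$ and $x(t)$ begins with $t$. Every condition semi-algebraic over $C$ that holds of $(x,\ln x)$ holds of $(x(t),\ln x(t))$ for all $t$ sufficiently near $t^0$.*

*Moreover, only countably many such tuples $x$ exist, as $K$ varies.*

**Proof:** Enlarge $x$ to include the positive coordinates from all the steps. Choose a subtuple $b_1,\dots,b_n$ whose classes form a basis of the span of the $[x_j]$, and put $y_i=\ln b_i$. Let $F=C(x,\ln x)$.

Lemma A.5(a) supplies $\operatorname{td}(K/k_1)$ independent relations among the $[b_i]$. So $\operatorname{td}(F/C(\theta,\theta'))\le n$. By Lemma C.2, equality holds and $\operatorname{td}(F/C)=n+2$.

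Lemma A.2 gives an analytic manifold of dimension $n+2$ through $(x,\ln x)$. We claim that the functions
$$\theta,\quad\theta',\quad y_1-\ln b_1,\ \dots,\ y_n-\ln b_n$$
are local coordinates on it. If their Jacobian were singular, there would be a nonzero derivation $D$ of $F$ over $C(\theta,\theta')$ with $Dy_i=Db_i/b_i$ for all $i$. Let $F_1$ be its field of constants.

Replacing the $b_i$ by suitable products of their integer powers, we may assume that $y_1,\dots,y_m$ span the rational combinations of the $y_i$ killed by $D$. Then $b_1,\dots,b_m\in F_1$, and Lemma C.2 gives $\operatorname{td}(F_1/C(\theta,\theta'))\ge m$. If $m=n$, then $F/F_1$ is algebraic and $D=0$. If $m<n$, Theorem A.1(a) gives $\operatorname{td}(F/F_1)\ge n-m+1$, which exceeds the available transcendence degree. This proves the claim.

Set the last $n$ local coordinates to zero and let the first two be $t$. Every other pair $(x_j,\ln x_j)$ has the form $(e^a\prod b_i^{q_i},\ a+\sum q_iy_i)$ with $a\in C$ and $q_i\in\mathbb Q$, and these identities hold locally on the manifold. So the resulting point has the form $(x(t),\ln x(t))$. Lemma A.2 shows that the conditions persist.

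Finally, there are countably many maps semi-algebraic over $C$. On the manifold given by one of them, our point is an isolated solution of $t=t^0$ and $y_i=\ln b_i$. This proves countability. ∎

**Proof of Theorem 4.3(b):** Fix a run $v^1,\dots,v^r$ at $t^0$. Let $\mathcal Q_i$ be the set of all maximum-entropy points at its $i$th step. By Lemma C.3, $\mathcal Q_i$ is countable. It is definable in $\mathbb R_{\exp}$, so it is finite.

Apply Lemma C.3 to a tuple $x$ containing the positive coordinates of all points of all the $\mathcal Q_i$. Keeping zero coordinates at zero, each $w\in\mathcal Q_i$ deforms to a point $w(t)$. We show that $v^1(t),\dots,v^r(t)$ is a run for every $t$ near $t^0$.

Fix $i$, and write $S(t)=S_i(t,v^1(t),\dots,v^{i-1}(t))$. For $w\in\mathcal Q_i$, the conditions $w(t)\in S(t)$ and $H(w(t))=H(v^i(t))$ are semi-algebraic over $C$ in $(x(t),\ln x(t))$. So they persist. We must rule out points of greater entropy, first near $\mathcal Q_i$ and then elsewhere.

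Fix $w\in\mathcal Q_i$, with support $U$. For $w'$ with the same support, put
$$A(u,w')=\sum_{j\in U}(w'_j\ln w'_j-u_j\ln u_j),\qquad \sigma(u)=\max_{j\notin U}u_j,$$
with $\sigma=0$ if $U$ contains every index.

Intersect $S(t^0)$ with a small closed ball around $w$. On this set $w$ is the only maximizer. So $A=A(u,w)$ is negative for $u\ne w$, and $|A|\ge\sigma\ln(1/\sigma)$. In particular, $\sigma/|A|$ extends continuously to $w$ with value 0.

We use Łojasiewicz's inequality (Bierstone & Milman, 1988): if $f_1,f_2$ are continuous subanalytic functions on a compact set, and $f_2$ vanishes wherever $f_1$ does, then $|f_1|\ge\gamma|f_2|^N$ for some $\gamma,N>0$. Apply it with $f_1=A$, first to $f_2=|u-w|$ and then to $f_2=\sigma/|A|$. We obtain an integer $N$ and a rational $\gamma>0$ such that
$$A(u,w)\le-3\gamma\,\mu(u,w),\qquad\text{where }\ \mu(u,w')=|u-w'|^N+\sigma(u)^{N/(N+1)}.$$

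Let $\Pi(u,w')$ be the Taylor polynomial of degree $N$ of $A(\cdot,w')$ at $w'$. Its coefficients are rational functions of $w'_j$ and $\ln w'_j$ for $j\in U$. Choose a rational $\epsilon>0$, smaller than the radius above, such that
$$|A(u,w')-\Pi(u,w')|+\sum_{j\notin U}u_j\ln(1/u_j)\le\gamma\,\mu(u,w')$$
whenever $w'$ is near $w$ and $|u-w'|\le\epsilon$. Then the condition
$$\Pi(u,w(t))\le-2\gamma\,\mu(u,w(t))\quad\text{for all }u\in S(t)\text{ with }|u-w(t)|\le\epsilon$$
holds at $t^0$. It is semi-algebraic over $C$ in $(x(t),\ln x(t))$, so it persists. Hence $H(u)\le H(w(t))$ for all $u\in S(t)$ in this ball.

The part of $S(t^0)$ outside the corresponding open balls is compact and contains no maximizer. Cover it by finitely many rational boxes on which the entropy is bounded by a constant less than $H(v^i)$. The condition that $S(t)$ is covered by these boxes and the balls around the $w(t)$ also persists. Since $H(v^i(t))$ is continuous, $v^i(t)$ is a maximum-entropy point of $S(t)$ for all $t$ near $t^0$.

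We therefore have a run at every such $t$. Whether its output exceeds $1/2$ is another semi-algebraic condition over $C$, so its truth value is constant near $t^0$. But every neighborhood of $t^0$ contains an open set on which the correct answer is 0, and one on which it is 1. On one of these, the run errs by at least $1/2$. ∎
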